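# When to Smooth a Discrete Regressor: An Exact Minimax Answer in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Simar and Zelenyuk (2013) asked how to decide whether a discrete regressor should be smoothed or used to split the sample. We answer this question for the maximal in-sample mean squared error, weighted by precision, under Gaussian errors with known variances. The answer depends on the Gram matrix of the derivatives of the category-specific regression functions. Consider a fixed number $K$ of categories, positive continuous design densities, and Sobolev smoothness of integer order $s>p/2$ in $p$ continuous regressors. We find the exact asymptotic minimax risk when this Gram matrix is bounded by $G\ne0$, and prove that splitting is efficient if and only if $G$ is diagonal. Otherwise every split estimator loses at first order, and the loss can be a factor $K^{2s/(2s+p)}$. The optimum is attained by replacing the category-specific bandwidths with a $K\times K$ matrix. We also construct a data-driven version which needs only a crude bound $\tau$ on the size of the problem. For every design and every $K$, it is minimax up to $O(Kr\log\tau/n)$, where $r$ is the rank of $G$. In each category it keeps the guarantee of separate estimation up to $O(K^2\log\tau/n)$.

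**Keywords:** Discrete regressors, Nonparametric regression, Sample splitting, Minimax risk, Aggregation

**JEL Classification:** C13, C14

## 1 Introduction

A discrete regressor can enter a nonparametric regression in two ways. One may estimate a separate curve in each category, or one may let the categories borrow from each other. The second route, based on the discrete kernel of Aitchison and Aitken (1976), became standard after Racine and Li (2004) and Li and Racine (2004). One of its attractions is that cross-validation can remove irrelevant regressors (Hall et al., 2007).

Li, Simar and Zelenyuk (2013, 2016), henceforth LSZ, observed that this practice imposes one continuous bandwidth on all categories. When the curvatures differ, such "simple-smoothing" can be much less accurate than splitting. They proposed "complete-smoothing", which gives each category its own bandwidth, and left open the problem of a justified rule for deciding whether to smooth at all. Such a rule requires knowing how much any method can gain from the other categories, and that is the subject of this paper.

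To see what is at stake, take two equally large groups whose curves are equally rough but differ by a straight line. The curves may be far apart, so that a discrete kernel must give almost no weight to the other group. Their optimal bandwidths are equal, so that separate bandwidths do not help. Yet only one curve has to be estimated nonparametrically. The sum of the two curves needs a small bandwidth and their difference needs an infinite one. Bandwidths should therefore be attached to linear combinations of the categories. The roughness of all such combinations is recorded by the matrix $(\int m_k''m_l'')_{k,l}$.

We prove three results about this matrix, for Gaussian errors with known variances and the precision-weighted in-sample loss.

1. Given an upper bound $G$ of rank $r$ on the matrix, we determine the minimax risk to within $8r(r+1)/n$. This holds for every design and every number of categories (Theorem 3.1).
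2. For a fixed number of categories and regular random designs, splitting is asymptotically minimax exactly when $G$ is diagonal (Theorem 3.2). This is the main result. The comparison covers all split estimators, including nonlinear ones and those tuned over a polynomial-size grid on the pooled sample.
3. The user need not know $G$. Given a polynomial bound on the scale of the problem, one estimator attains the minimax risk up to a term of order $Kr\log n/n$, and it does not sacrifice any category to the others (Theorem 3.3).

Penalties indexed by a matrix are familiar in multi-task learning (Evgeniou et al., 2005; Solnon et al., 2012). Solnon (2013) compares joint and separate ridge regression under a common design. The spectral filter that we use is due to Pinsker (1980) and Speckman (1985). The closest exact result is that of Matsuda (2024), who derives a matrix form of this filter for one ellipsoid in a multivariate Gaussian sequence model and attains the bound adaptively. That model corresponds to observing all categories at the same points, and there his method already yields gains of the type in Corollary 3.1. With a discrete regressor, each category has its own design and noise profile, so that no common sequence representation is available.

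Our classes are also intersections of infinitely many ellipsoids. For such sets, Juditsky and Nemirovski (2018) show that linear estimators are optimal up to logarithmic factors, which is too coarse for comparing constants. The finite-sample version of Pinsker's theorem in Allard (2025) concerns a single ellipsoid. Our lower bound uses a constrained Gaussian walk, an idea from discrepancy theory (Lovett and Meka, 2015), together with an entropy coupling of Eldan et al. (2020). The adaptive estimator uses $Q$-aggregation (Dai et al., 2014; Bellec, 2018).

Section 2 introduces the matrix-smoothing estimator. Section 3 states the theory, Section 4 gives examples and Section 5 concludes. The assumptions, the proofs and the auxiliary lemmas are in Appendices A, B and C.

## 2 Matrix-Smoothing

Consider the model
$$Y_i=m(Z_i)+\varepsilon_i,\qquad Z_i=(Z_i^c,Z_i^d),\qquad i=1,\dots,n, \tag{2.1}$$
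where $Z_i^d\in\{1,\dots,K\}$ labels the cells formed by the discrete regressors and $\varepsilon_i\sim\mathrm N(0,\sigma_i^2)$. Write $m_k=m(\cdot,k)$. Risks are conditional on the regressors:
$$R(\widehat m,m)=\frac1n\sum_{i=1}^n\sigma_i^{-2}\,\mathrm E\big[\widehat m(Z_i)-m(Z_i)\big]^2. \tag{2.2}$$
We denote by $R_k$ the part of this sum that comes from category $k$.

Each $m_k$ lies in a space $\mathcal H=\mathcal H_0\oplus\mathcal H_1$. Here $\mathcal H_0$ is finite-dimensional and unpenalized, and $\mathcal H_1$ is a Hilbert space with reproducing kernel $\kappa$. We write $\langle g,g'\rangle$ for the inner product of the $\mathcal H_1$ components. The case corresponding to local linear fitting has $\mathcal H_0$ equal to the linear functions and $\langle m_k,m_l\rangle=\int m_k''m_l''$. For a positive semidefinite $K\times K$ matrix $G$, define
$$G(m)=\big(\langle m_k,m_l\rangle\big)_{k,l},\qquad \mathcal F(G)=\{m\in\mathcal H^K:G(m)\preceq G\},$$
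and let $R_n^*(G)=\inf_{\widehat m}\sup_{m\in\mathcal F(G)}R(\widehat m,m)$. No similarity between the categories is imposed by this formulation, since every $m$ belongs to $\mathcal F(G(m))$.

Put $y_i=Y_i/\sigma_i$ and $v_i=m(Z_i)/\sigma_i$, so that $y=v+\xi$ with $\xi\sim\mathrm N(0,I)$. Let $P$ be the orthogonal projection onto the vectors $v$ generated by $m\in\mathcal H_0^K$. It is block diagonal with respect to the categories. Define $X:\mathcal H_1^K\to\mathbb R^n$ by
$$X\theta=(I-P)\big(\theta_{Z_i^d}(Z_i^c)/\sigma_i\big)_{i\le n}.$$
If $\theta$ is the $\mathcal H_1^K$ component of $m$, then $(I-P)v=X\theta$, while $Pv$ can be given any value without changing $G(m)$. Matrices act on $\mathcal H_1^K$ by mixing the components.

For a $K\times K$ matrix $\Gamma\succeq0$, let
$$M_\Gamma=X\Gamma X^*=(I-P)\Big(\frac{\Gamma_{Z_i^dZ_j^d}\,\kappa(Z_i^c,Z_j^c)}{\sigma_i\sigma_j}\Big)_{i,j}(I-P).$$
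The *matrix-smoothing* estimator of $v$ is $S_\Gamma y$, where
$$S_\Gamma=P+w(M_\Gamma),\qquad w(t)=(1-t^{-1/2})_+,\quad w(0)=0. \tag{2.3}$$
Its total variance is $V(\Gamma)=\operatorname{rank}P+\operatorname{tr}w^2(M_\Gamma)$. Since $t(1-w(t))^2\le1$, the operator $(I-w(M_\Gamma))X\Gamma^{1/2}$ has norm at most one. Hence, for $\Gamma\succ0$,
$$\mathrm E\|S_\Gamma y-v\|^2\le\operatorname{tr}\big(\Gamma^{-1}G(m)\big)+V(\Gamma). \tag{2.4}$$
The best such guarantee over $\mathcal F(G)$ is
$$\Phi_n(G)=\inf_{\Gamma\succ0}\big\{\operatorname{tr}(\Gamma^{-1}G)+V(\Gamma)\big\}. \tag{2.5}$$
We write $\Phi_{n,k}$ for the same function computed from category $k$ alone. Its argument is a scalar.

A diagonal $\Gamma$ gives separate estimation, with one smoothing parameter per category. The off-diagonal entries let the categories share their shapes, while $P$ leaves their levels free. The discrete kernel works differently, because it averages responses across categories. With a fixed positive weight on the other categories it does not reproduce category-specific constants, and its risk on $\mathcal F(G)$ is then unbounded whenever $\mathcal H_0$ contains the constants.

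## 3 The Value of Smoothing the Discrete Variable

We first show that no estimator improves appreciably on (2.5).

**THEOREM 3.1.** *Suppose that Assumptions 1 and 2 in Appendix A hold. For all $n$ and $K$, all values of the regressors and every $G\succeq0$ of rank $r$,*
$$\Phi_n(G)-8r(r+1)\le nR_n^*(G)\le\Phi_n(G)\le\sum_{k=1}^K\Phi_{n,k}(G_{kk}). \tag{3.1}$$
*The last inequality is an equality when $G$ is diagonal.*

The last member of (3.1) is guaranteed by separate estimation. Thus, for diagonal $G$, smoothing can lower the maximal risk by at most $8K(K+1)/n$, whatever the design.

We now turn to random designs on $[0,1]^p$ and Sobolev smoothness of order $s>p/2$. Let
$$a=\frac p{2s},\qquad b=\frac p{2s+p},\qquad c=\frac{c_0}{(1+a)(1+2a)},$$
where $c_0$ is $(2\pi)^{-p}$ times the volume of the unit ball of $\mathbb R^p$. Let $J(x)$ be the diagonal matrix with entries $J_k(x)=\mathrm P(Z^d=k)f(x|k)/\sigma^2(x,k)$. Define
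$$A(\Gamma)=\int\operatorname{tr}\big[(J(x)^{1/2}\Gamma J(x)^{1/2})^a\big]dx,\qquad \varphi(G)=\inf_{\Gamma\succ0}\big\{\operatorname{tr}(\Gamma^{-1}G)+cA(\Gamma)\big\}. \tag{3.2}$$
With $A_k=\int J_k^a$, the counterpart of $\varphi$ for one category is
$$\varphi_k(g)=\inf_{\gamma>0}\{g/\gamma+cA_k\gamma^a\}=(1+a)a^{-b}(cA_k)^{1-b}g^b. \tag{3.3}$$
Finally, let $\psi(G)=\max\sum_k\varphi_k(U_{kk}^2)$, where the maximum is over $K\times K$ matrices $U$ with $UU^\top\preceq G$.

Fix any nonnegative sequence $\ell_n=o(n^b)$. We call an estimator *split* if its fitted values in category $k$ depend only on the regressors, the responses in category $k$, and a statistic of the whole sample with at most $e^{\ell_n}$ values. This statistic allows, for instance, bandwidths chosen by pooled cross-validation from a grid of polynomial size. Let $R_n^{\rm sp}(G)$ be the minimax risk over $\mathcal F(G)$ among split estimators, which may depend on $G$.

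**THEOREM 3.2.** *Suppose that Assumptions 1–3 hold, and fix $G\succeq0$ with $G\neq0$. Then*
$$n^{1-b}R_n^*(G)\xrightarrow{P}\varphi(G)>0. \tag{3.4}$$
*If $G$ is diagonal, then $R_n^{\rm sp}(G)/R_n^*(G)\xrightarrow{P}1$. If $G$ is not diagonal, then*
$$n^{1-b}R_n^{\rm sp}(G)\ge\psi(G)-o_P(1)\qquad\text{and}\qquad\psi(G)>\varphi(G). \tag{3.5}$$

The group sizes, design densities and noise levels affect the size of the gain. Whether there is a first-order gain depends on $G$ alone. The gain has a closed form when the functions $J_k$ are proportional.

**COROLLARY 3.1.** *Under the conditions of Theorem 3.2, suppose that $J_k(x)=j_kf(x)$ for all $k$. Let $\widetilde G=(\sqrt{j_kj_l}\,G_{kl})_{k,l}$ and $c_f=(1+a)a^{-b}(c\int f^a)^{1-b}$. Then*
$$\varphi(G)=c_f\operatorname{tr}\big(\widetilde G^{\,b}\big). \tag{3.6}$$
*If, in addition, $\widetilde G$ is a multiple of a correlation matrix $\Omega$, then*
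$$R_n^*(G)/R_n^{\rm sp}(G)\xrightarrow{P}K^{-1}\operatorname{tr}\big(\Omega^{\,b}\big). \tag{3.7}$$

We next let the data choose the smoother, returning to arbitrary designs. Fix $\tau\ge\max(2,K,\operatorname{tr}M_I)$ and let $\mathcal T=\tau^{-3}\mathbb Z\cap[-\tau,\tau]$. The candidates are indexed by $j=(r,U,t_1,\dots,t_K)$, where $1\le r\le K$, $U\in\mathcal T^{K\times r}$ and $t_k\in\mathcal T\cup\{*\}$.

If $t_k=*$, the rows of $S_j$ in category $k$ are those of $S_\Gamma$ with $\Gamma=UU^\top+\tau^{-1}I$. Otherwise they are those of $S_\Gamma$ with $\Gamma=(t_k^2+\tau^{-1})I$. Each category can therefore opt out and use only its own data.

Put $\omega_j=13Kr\log\tau$, and let $\widehat\pi$ minimize the convex criterion
$$\frac12\Big\|y-\sum_j\pi_jS_jy\Big\|^2+\sum_j\pi_j\Big\{\frac12\|y-S_jy\|^2+2\operatorname{tr}S_j+64\,\omega_j\Big\} \tag{3.8}$$
over probability vectors $\pi$. Set $\widetilde v=\sum_j\widehat\pi_jS_jy$ and $\widetilde m(Z_i)=\sigma_i\widetilde v_i$.

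**THEOREM 3.3.** *Suppose that Assumptions 1 and 2 hold and that $\operatorname{tr}G(m)\le\tau$. With $r=\max\{1,\operatorname{rank}G(m)\}$,*
$$nR(\widetilde m,m)\le\Phi_n(G(m))+840\,Kr\log\tau, \tag{3.9}$$
$$nR_k(\widetilde m,m)\le\Phi_{n,k}(\langle m_k,m_k\rangle)+840\,K^2\log\tau,\qquad k=1,\dots,K. \tag{3.10}$$
*Consequently, for every $G\succeq0$ of rank $r\ge1$ with $\operatorname{tr}G\le\tau$,*
$$\sup_{m\in\mathcal F(G)}R(\widetilde m,m)\le R_n^*(G)+870\,Kr\,n^{-1}\log\tau. \tag{3.11}$$

Under Assumption 3 one may take $\tau=n^2$ for large $n$. The single estimator $\widetilde m$ then attains (3.4) for every fixed $G\neq0$, without knowing $G$ or the design densities.

## 4 Examples

**Example 1: a rule of thumb.** Take $p=1$ and $s=2$ in Corollary 3.1. In (3.2) we may allow all $\Gamma$, only diagonal $\Gamma$, or only multiples of $\operatorname{diag}(1/j_k)$. These choices correspond to a matrix of bandwidths, separate bandwidths and a common bandwidth. The three values, divided by $c_f$, are
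$$\operatorname{tr}\big(\widetilde G^{1/5}\big)\ \le\ \sum_k\widetilde G_{kk}^{1/5}\ \le\ K^{4/5}\big(\operatorname{tr}\widetilde G\big)^{1/5}.$$
The second inequality is the effect identified by LSZ. The first is the further gain from smoothing the discrete variable.

Suppose that the diagonal entries of $\widetilde G$ are equal and that all curvatures have the same correlation $\rho$. The efficiency (3.7) of splitting is then as follows.

| | $\rho=0$ | $\rho=0.5$ | $\rho=0.9$ | $\rho=0.99$ | $\rho=1$ |
|---|---|---|---|---|---|
| $K=2$ | 1 | 0.98 | 0.88 | 0.77 | 0.57 |
| $K=10$ | 1 | 0.92 | 0.72 | 0.52 | 0.16 |

Splitting is thus cheap unless the curvatures are strongly correlated. For general $s$ and $p$, its efficiency at $\rho=1$ is $K^{-2s/(2s+p)}$.

**Example 2: the designs of LSZ.** In their Examples 1–3 one group is linear, so $G(m)$ is diagonal. In their Example 5 the curvature correlation is about $0.04$. Only their Example 4 has strongly correlated curvatures. This is consistent with the good performance of splitting in their Examples 1, 2 and 5. Our criterion concerns the leading term of the maximal risk, and it does not address the small-sample gains from pooling in their Example 3.

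**Example 3: the size of the remainders.** Let $\mathcal H_0=\{0\}$ and $\kappa(x,x')=I(x=x')$ on a set of $N$ points. Observe each category once at each point, with $\sigma_i=1$. Then $n=KN$, the vector $v$ is a $K\times N$ matrix $\Theta$, and $G(m)=\Theta\Theta^\top$.

First take $K=4N$ and $G=NI$. Theorem 3.1 gives $\Phi_n(G)=KN/2$, while the zero estimator has loss $\|\Theta\|_F^2\le N^2$. The gap in (3.1) is therefore at least $K^2/16$, and the order $r^2$ cannot be improved.

Next take $K\ge4N$ and $\tau=n$. We always have $\Phi_n(G(m))\le N\operatorname{rank}G(m)\le N^2$. By Lemma C.2 with $C=I$ and $\mathcal Q=\{I\}$, every estimator has $nR\ge n/2-16$ at some $m$ with $\operatorname{tr}G(m)\le n$. Its excess over $\Phi_n(G(m))$ is at least $KN/4-16$, and $\operatorname{rank}G(m)\le N$. The remainder in (3.9) is therefore optimal up to the logarithm.

## 5 Conclusion

Under Assumptions 1–3, smoothing a discrete regressor lowers the minimax risk at first order exactly when the bound on the Gram matrix of the derivatives is not diagonal. The distance between the levels of the curves plays no part. A matrix of smoothing parameters captures the whole gain, and it can be learned at a nearly parametric cost.

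Our results concern Gaussian errors with known variances and the maximal in-sample risk. Estimated variances and out-of-sample losses are not covered, nor are discrete kernels with a data-driven positive weight. The program (3.8) has polynomial size for fixed $K$ but is large, and its constants are not tuned for practical use. We do not know whether the logarithm in (3.9) can be removed.

## A Assumptions

**ASSUMPTION 1.** Given the regressors, the errors are independent, with $\varepsilon_i\sim\mathrm N(0,\sigma_i^2)$ and known $\sigma_i>0$.

**ASSUMPTION 2.** Each $m_k$ belongs to $\mathcal H=\mathcal H_0\oplus\mathcal H_1$, where $\mathcal H_0$ is a known finite-dimensional function space and $\mathcal H_1$ is a known reproducing kernel Hilbert space.

**ASSUMPTION 3.** The number $K$ is fixed, and the $Z_i$ are i.i.d. on $[0,1]^p\times\{1,\dots,K\}$. Every category has positive probability, and $\sigma_i=\sigma(Z_i)$. The conditional densities $f(\cdot|k)$ and the functions $\sigma(\cdot,k)$ are positive and continuous on $[0,1]^p$. For an integer $s>p/2$, $\mathcal H=W^{s,2}([0,1]^p)$, $\mathcal H_0$ consists of the polynomials of degree below $s$, and
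$$\langle g,g\rangle=\sum_{|\alpha|=s}\frac{s!}{\alpha!}\int(\partial^\alpha g)^2.$$

Assumption 3 is needed only for Theorem 3.2 and Corollary 3.1. Under it, $\mathcal H_1$ can be taken as the $L^2$-orthogonal complement of $\mathcal H_0$ in $\mathcal H$, which has a bounded kernel by the Sobolev embedding.

## B Proofs of the Main Results

**Proof of Theorem 3.1.** The two upper bounds follow from (2.4) and from restricting (2.5) to diagonal matrices.

For the lower bound, let $r\ge1$ and take $B$, $C$ and $L$ from Lemma C.1(ii). For $z\in\mathbb R^r$, define $Q_z\succeq0$ by $u^\top Q_zu=z^\top G(Lu)z$. These matrices span a space of dimension at most $r(r+1)/2$. Let $\mathcal K$ be the corresponding set in Lemma C.2.

If $u\in\mathcal K$, then $G(Lu)\preceq I$. Hence $\theta=BLu$ satisfies $G(\theta)\preceq G$ and $X\theta=u$. In particular, $\mathcal K$ is bounded.

Draw $u$ from the prior of Lemma C.2 and, independently, draw $Pv\sim\mathrm N(0,tP)$. This defines a prior on $\mathcal F(G)$. The two components lie in orthogonal subspaces, so their Bayes risks add. Letting $t\to\infty$ gives
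$$nR_n^*(G)\ge\operatorname{rank}P+\operatorname{tr}C(I+C)^{-1}-8r(r+1)\ge\Phi_n(G)-\epsilon r-8r(r+1).$$
Now let $\epsilon\to0$. If $r=0$, then $\Phi_n(0)=\operatorname{rank}P$ and the prior on $Pv$ suffices.

Finally, let $G$ be diagonal. Apply Lemma C.1(ii) within each category with $G_{kk}>0$, take the resulting Gaussian elements $\theta_k$ independent, and put $\theta_k=0$ in the other categories. Then $\mathrm EG(\theta)\preceq G$ and the Bayes risks add over the categories. Inequality (C.1) gives $\Phi_n(G)\ge\sum_k\Phi_{n,k}(G_{kk})-K\epsilon$. ∎

**Proof of Theorem 3.2.** *Step 1: the limit (3.4).* Put $V_n(\Gamma)=n^{-b}V(n^{-b}\Gamma)$, so that
$$n^{-b}\Phi_n(G)=\inf_{\Gamma\succ0}\{\operatorname{tr}(\Gamma^{-1}G)+V_n(\Gamma)\}.$$
By Lemma C.3, $V_n\to cA$ in probability at each $\Gamma\succ0$. Hence $n^{-b}\Phi_n(G)\le\varphi(G)+o_P(1)$. Since $V_n$ is monotone and $A$ is continuous, the convergence is uniform on compact sets of positive definite matrices.

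Fix $\eta\in(0,1)$. For any $\Gamma\succ0$, the matrix
$$\Gamma_\eta=(1-\eta)(\Gamma^{-1}+\eta I)^{-1}+\eta^2I$$
lies in one such compact set, which depends only on $\eta$. The number of eigenvalues above $t$ of a convex combination of two symmetric matrices is at most the sum of the corresponding numbers for the two matrices. Therefore $V_n(\Gamma_\eta)\le V_n(\Gamma)+V_n(\eta I)$. We also have
$$\operatorname{tr}(\Gamma_\eta^{-1}G)\le\frac{\operatorname{tr}(\Gamma^{-1}G)+\eta\operatorname{tr}G}{1-\eta}.$$
It follows that
$$\varphi(G)\le\frac{n^{-b}\Phi_n(G)+\eta\operatorname{tr}G}{1-\eta}+c\eta^aA(I)+o_P(1).$$
As $\eta$ is arbitrary, $n^{-b}\Phi_n(G)\to\varphi(G)$ in probability, and Theorem 3.1 gives the limit in (3.4).

The limit is positive because $\operatorname{tr}(\Gamma^{-1}G)\ge\operatorname{tr}G/\|\Gamma\|$ and $A(\Gamma)\ge\text{const}\cdot\|\Gamma\|^a$. The assertion for diagonal $G$ follows from Theorem 3.1 and
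$$nR_n^*(G)\le nR_n^{\rm sp}(G)\le\sum_k\Phi_{n,k}(G_{kk}). \tag{B.1}$$

*Step 2: the lower bound for split estimators.* Fix $U$ with $UU^\top\preceq G$ and fix $\eta\in(0,1)$. In this step, $k$ and $k'$ range over the indices with $U_{kk}\ne0$. Let $\gamma_k$ attain (3.3) at $g=(1-\eta)U_{kk}^2$. Then
$$acA_k\gamma_k^{1+a}=(1-\eta)U_{kk}^2,\qquad (1+a)cA_k\gamma_k^a=(1-\eta)^b\varphi_k(U_{kk}^2). \tag{B.2}$$
Apply Lemma C.1(i) to category $k$ alone, with $B=1$ and $\Gamma=n^{-b}\gamma_k$. Denote the resulting objects by $X_k,M_k,C_k,L_k$. Take independent $u_k\sim\mathrm N(0,C_k)$ and put $g_k=L_ku_k$.

We have $L_k^*L_k=n^{-b}\gamma_kM_k^+$. The nonzero eigenvalues of the covariance of $g_k$ are thus those of $n^{-b}\gamma_k(w-w^2)(M_k)$. They are at most $n^{-b}\gamma_k$, and by Lemma C.3 and (B.2) their sum tends to $(1-\eta)U_{kk}^2$. Chebyshev's inequality gives
$$\langle g_k,g_{k'}\rangle/(U_{kk}U_{k'k'})\xrightarrow{P}(1-\eta)I(k=k').$$
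Set $\theta_l=\sum_k(U_{lk}/U_{kk})g_k$ for $l=1,\dots,K$, and choose the $\mathcal H_0$ components so that $Pv=0$. With probability tending to one, $G(m)\preceq UU^\top\preceq G$.

In category $k$, the mean vector is $u_k$ plus a function of the other $g_{k'}$. Given those $g_{k'}$ and the responses in category $k$, it is Gaussian with covariance $w(M_k)\preceq I$.

Fix one value of the shared statistic in a split estimator. The resulting rule for category $k$ uses only that category's responses. By Anderson's (1955) inequality, a Gaussian vector is most likely to fall in a ball of given radius when the ball is centered at its mean. The squared error of the rule is therefore stochastically at least $\sum_iw_i\chi_i^2$, where the $w_i$ are the eigenvalues of $w(M_k)$ and the $\chi_i^2$ are independent with one degree of freedom.

For $t\ge0$ we have $\mathrm Ee^{-tw_i\chi_i^2}\le e^{-tw_i+t^2w_i}$. Taking $t=\eta/2$ gives
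$$\mathrm P\big\{\text{squared error in category }k\le(1-\eta)\operatorname{tr}w(M_k)\big\}\le\exp\{-\eta^2\operatorname{tr}w(M_k)/4\}. \tag{B.3}$$
By Lemma C.3 and (B.2), $n^{-b}\operatorname{tr}w(M_k)\to(1-\eta)^b\varphi_k(U_{kk}^2)>0$. We can thus sum (B.3) over $k$ and over the $e^{\ell_n}$ values of the statistic.

With probability tending to one, uniformly over split estimators, we then have both $m\in\mathcal F(G)$ and a total squared error of at least $(1-\eta)\sum_k\operatorname{tr}w(M_k)$. The maximal risk is at least the prior expectation of the loss on this event. Letting $\eta\to0$ and maximizing over $U$ proves the first part of (3.5).

*Step 3: $\psi(G)>\varphi(G)$ when $G$ is not diagonal.* We may assume that all $G_{kk}>0$. Otherwise we delete the zero rows and columns and pad the matrices below with zeros.

The set $\mathcal U=\{U:UU^\top\preceq G\}$ is convex and compact. Let $U$ attain $\psi(G)$, with column signs chosen so that $U_{kk}\ge0$. In fact all $U_{kk}>0$. If not, moving a fraction $\epsilon$ toward $G^{1/2}$ would gain order $\epsilon^{2b}$ and lose $O(\epsilon)$, and $2b<1$.

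Now let $\gamma_k$ attain (3.3) at $g=U_{kk}^2$, so that $\varphi_k'(U_{kk}^2)=1/\gamma_k$. Put $D=\operatorname{diag}(U_{kk}/\gamma_k)$. By the first-order condition, $U$ maximizes $\operatorname{tr}(DU')$ over $U'\in\mathcal U$. For $W=DU'$,
$$\operatorname{tr}W\le\operatorname{tr}(WW^\top)^{1/2}\le\operatorname{tr}(DGD)^{1/2},$$
with equality throughout exactly when $W=(DGD)^{1/2}$. This value is feasible, so $DU=(DGD)^{1/2}$.

It follows that $\Gamma=UD^{-1}$ is symmetric and positive semidefinite, with $\Gamma_{kk}=\gamma_k$ and $G=\Gamma D^2\Gamma$. Using $\Gamma+\epsilon I$ in (3.2) and letting $\epsilon\to0$ gives
$$\varphi(G)\le\operatorname{tr}(\Gamma D^2)+cA(\Gamma)=\sum_kU_{kk}^2/\gamma_k+cA(\Gamma).$$

For $H\succeq0$, Jensen's inequality gives $(H^a)_{kk}\le H_{kk}^a$. Equality holds only if the $k$th coordinate vector is an eigenvector of $H$. Since $G$ is not diagonal, neither is $\Gamma$, and neither is $J(x)^{1/2}\Gamma J(x)^{1/2}$ at any $x$. Hence $A(\Gamma)<\sum_kA_k\gamma_k^a$, and so $\varphi(G)<\sum_k\varphi_k(U_{kk}^2)=\psi(G)$. ∎

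**Proof of Corollary 3.1.** Let $(\sqrt{j_kj_l}\,\Gamma_{kl})$ have eigenvalues $\gamma_k$ and orthonormal eigenvectors $o_k$. The objective in (3.2) equals
$$\sum_k\Big\{o_k^\top\widetilde Go_k/\gamma_k+c\gamma_k^a\int f^a\Big\}.$$
Its infimum over the $\gamma_k$ is $c_f\sum_k(o_k^\top\widetilde Go_k)^b$. By Jensen's inequality this is at least $c_f\operatorname{tr}(\widetilde G^b)$, with equality in an eigenbasis of $\widetilde G$. This proves (3.6).

Now let $j_kG_{kk}=g$ for all $k$. By (B.1), $n^{1-b}R_n^{\rm sp}(G)\le Kc_fg^b+o_P(1)$.

For the reverse inequality, construct $g_1=L_1u_1$ as in Step 2, with $G_{11}$ in place of $U_{11}^2$. Let $g_2,\dots,g_K$ be independent copies of it, and put $\theta=G_{11}^{-1/2}G^{1/2}(g_1,\dots,g_K)^\top$. Again $G(\theta)\preceq G$ with probability tending to one. The mean vector in category $k$ has the law of $(j_1/j_k)^{1/2}X_kL_1u_1$.

Apply (C.7) in categories $1$ and $k$, and minimize over the polynomial part. Uniformly in $h\in\mathcal H_1$, this gives
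$$\|X_kh\|^2/j_k\ge(1-o_P(1))\|X_1h\|^2/j_1-o_P(1)\,n^b\langle h,h\rangle.$$
For $h=L_1u$ with $u$ in the range of $C_1$, we have $X_1h=u$ and $n^b\langle h,h\rangle\le\gamma_1\|u\|^2$. The ordered nonzero eigenvalues of the prior covariance in category $k$ are therefore at least $1-o_P(1)$ times those of $C_1$.

Given the responses in category $k$, the posterior covariance is thus at most $I$ and has trace at least $(1-o_P(1))\operatorname{tr}w(M_1)$. The argument based on (B.3) now yields $n^{1-b}R_n^{\rm sp}(G)\ge Kc_fg^b-o_P(1)$. Together with (3.4) and (3.6), this proves (3.7). ∎

**Proof of Theorem 3.3.** We have $|\mathcal T|+1\le\tau^6$, so at most $\tau^{12Kr}$ candidates have a given $r$. Hence $\sum_je^{-\omega_j}\le1$. Each $S_j$ combines rows of two contractions, so $\|S_j\|\le\sqrt2$. For a matrix $D$, let
$$\Delta(D)=2\xi^\top Dy-2\operatorname{tr}D-\tfrac12\|Dy\|^2.$$
If $\|D_j\|\le3$ for all $j$, Lemma C.4 and Jensen's inequality give
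$$\mathrm E\max_j\{\Delta(D_j)-64\omega_j\}\le64\log\sum_je^{-\omega_j}\le0. \tag{B.4}$$

Write $\widehat v_j=S_jy$, and let $q_j$ be the expression in braces in (3.8). The derivative of (3.8) at $\widehat\pi$ toward any vertex $i$ is nonnegative:
$$(\widetilde v-y)^\top(\widehat v_i-\widetilde v)+q_i-\sum_j\widehat\pi_jq_j\ge0.$$
Substitute $y=v+\xi$ and use the identities
$$2(\widetilde v-v)^\top(\widehat v_i-\widetilde v)=\|\widehat v_i-v\|^2-\|\widetilde v-v\|^2-\|\widehat v_i-\widetilde v\|^2,$$
$$\sum_j\widehat\pi_j\|\widehat v_j-z\|^2=\|\widetilde v-z\|^2+\sum_j\widehat\pi_j\|\widehat v_j-\widetilde v\|^2,\qquad z\in\{v,\widehat v_i\}.$$
The result is
$$\|\widetilde v-v\|^2\le\|\widehat v_i-v\|^2+64\omega_i+\sum_j\widehat\pi_j\{\Delta(S_j-S_i)-64\omega_j\}. \tag{B.5}$$
Choose $i=(r,U,*,\dots,*)$, with $U$ given by Lemma C.5 for $G(m)$. By (2.4) and (B.4),
$$nR(\widetilde m,m)\le\Phi_n(G(m))+4+832Kr\log\tau,$$
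which implies (3.9).

For (3.10), apply Lemma C.5 to category $k$ alone to obtain $t\in\mathcal T$. Let $S^{(t)}$ be the smoother with $\Gamma=(t^2+\tau^{-1})I$, and let $I_k$ project onto the coordinates in category $k$. Let $\pi'$ be the image of $\widehat\pi$ under the map which sets $t_k=t$ and leaves the rest of the index unchanged.

Apart from the weights $\omega_j$, the criterion (3.8) is a sum over the categories. Moving from $\widehat\pi$ toward $\pi'$ changes neither $\sum_j\pi_j\omega_j$ nor the terms of the other categories. The preceding calculation, restricted to category $k$, therefore gives
$$\|I_k(\widetilde v-v)\|^2\le\|I_k(S^{(t)}y-v)\|^2+\max_j\Delta\big(I_k(S_j-S^{(t)})\big).$$
By (B.4), the last term has mean at most $64\max_j\omega_j=832K^2\log\tau$. This proves (3.10).

Finally, $\Phi_n$ and the rank are monotone in $G$, and $8r(r+1)\le24Kr\log\tau$. Thus (3.11) follows from (3.9) and Theorem 3.1. ∎

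## C Some Auxiliary Lemmas

If $u\sim\mathrm N(0,C)$ is observed with standard Gaussian noise, its posterior covariance is $C(I+C)^{-1}$. Let $\theta$ be a centered Gaussian element with $\mathrm EG(\theta)\preceq G$, and let $C$ be the covariance of $X\theta$. Averaging (2.4) over $\theta$ shows that
$$\operatorname{rank}P+\operatorname{tr}C(I+C)^{-1}\le\Phi_n(G). \tag{C.1}$$
The first lemma shows that this bound is tight.

**LEMMA C.1.** *Let $B$ be a $K\times r$ matrix of rank $r\ge1$, and let $G=BB^\top$. For an $r\times r$ matrix $\Gamma\succ0$, put*
$$V_B(\Gamma)=V(B\Gamma B^\top),\quad M=M_{B\Gamma B^\top},\quad C=(M^{1/2}-I)_+,\quad L=\Gamma B^\top X^*M^+,$$
*where $M^+$ is the Moore–Penrose inverse. Let $u\sim\mathrm N(0,C)$.*

*(i) The map $XBL$ is the identity on the range of $C$. Moreover, $C(I+C)^{-1}=w(M)$ and $\mathrm EG(Lu)=\Gamma\nabla V_B(\Gamma)\Gamma$.*

*(ii) We have $\Phi_n(G)=\inf_{\Gamma\succ0}\{\operatorname{tr}\Gamma^{-1}+V_B(\Gamma)\}$. For each $\epsilon>0$ there is a $\Gamma$ such that*
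$$\mathrm EG(Lu)\preceq I,\qquad\operatorname{rank}P+\operatorname{tr}C(I+C)^{-1}\ge\Phi_n(G)-\epsilon r.$$

**Proof.** (i) The first two claims follow from $XBL=MM^+$ and the definition of $w$. The function $w^2$ is continuously differentiable, and $(w^2)'(M)=M^+CM^+$. For symmetric $H$, therefore,
$$\mathrm E\operatorname{tr}\{HG(Lu)\}=\operatorname{tr}\{XB\Gamma H\Gamma B^\top X^*(w^2)'(M)\}=\operatorname{tr}\{\nabla V_B(\Gamma)\,\Gamma H\Gamma\}.$$

(ii) Call the infimum $\Phi'$. The function $\operatorname{tr}\Gamma^{-1}+V_B(\Gamma)+\epsilon\log\det\Gamma$ has a minimizer, because $t^{-1}+\epsilon\log t$ tends to infinity at both ends of $(0,\infty)$. At the minimizer,
$$\Gamma\nabla V_B(\Gamma)\Gamma=I-\epsilon\Gamma\preceq I.$$
Since $t(w^2)'(t)=w(t)-w^2(t)$, we obtain
$$\operatorname{rank}P+\operatorname{tr}w(M)=V_B(\Gamma)+\operatorname{tr}\{\Gamma\nabla V_B(\Gamma)\}=V_B(\Gamma)+\operatorname{tr}\Gamma^{-1}-\epsilon r\ge\Phi'-\epsilon r.$$
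Applying (C.1) to $\theta=BLu$ gives $\Phi'\le\Phi_n(G)$. Conversely, for any $\Gamma\succ0$,
$$\Gamma_1\succ0,\quad\Gamma_1\succeq B\Gamma B^\top\quad\Longrightarrow\quad\operatorname{tr}(\Gamma_1^{-1}G)\le\operatorname{tr}\Gamma^{-1}, \tag{C.2}$$
because $\Gamma_1^{-1/2}B\Gamma^{1/2}$ is then a contraction. Taking $\Gamma_1=B\Gamma B^\top+\delta I$ with $\delta\to0$ gives $\Phi_n(G)\le\Phi'$. ∎

The Gaussian prior of Lemma C.1 satisfies the constraints only on average. The next lemma enforces them exactly.

**LEMMA C.2.** *Let $C\succeq0$, and let $\mathcal Q$ be a set of positive semidefinite matrices whose span has dimension at most $d$. Suppose that*
$$\mathcal K=\{u\in\operatorname{range}C:\ u^\top Qu\le\operatorname{tr}(QC)\text{ for all }Q\in\mathcal Q\}$$
*is bounded. Then some prior on $\mathcal K$ has Bayes risk at least $\operatorname{tr}C(I+C)^{-1}-16d$ for estimating $u$ from $y\sim\mathrm N(u,I)$ under squared error.*

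**Proof.** *Step 1: a constrained walk.* Fix a power of $16$, say $t_0>1+\|C\|$. Choose a grid
$$t_0>t_1>\dots>t_N=1>t_{N+1}=0$$
that contains the eigenvalues of $I+C$ and all powers of $16$ in $[1,t_0]$. Put $h_j=t_{j-1}-t_j$, and require $h_j\le\eta$ for $j\le N$.

Let $E_j$ be the spectral projection of $I+C$ on $[t_{j-1},\infty)$. These projections increase with $j$, $E_{N+1}=I$, and
$$\sum_{j\le N}h_jE_j=C,\qquad\Sigma_i:=\sum_{j>i}h_jE_j=\min(I+C,t_i),$$
where the minimum is taken eigenvalue by eigenvalue.

Take independent $\zeta_j\sim\mathrm N(0,h_jI)$, with natural filtration $(\mathcal A_j)$. Starting from $W_0=0$, set
$$W_j=W_{j-1}+(E_j-\Pi_j)\zeta_j.$$
For $j\le N$, $\Pi_j$ is the orthogonal projection onto $\operatorname{span}\{E_jQW_{j-1}:Q\in\mathcal Q\}$. We put $\Pi_{N+1}=0$. Thus $\Pi_j\preceq E_j$ and $\operatorname{rank}\Pi_j\le d$. Define $u=W_N$, which lies in the range of $C$, and $y=W_{N+1}=u+\zeta_{N+1}$.

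For $j\le N$ and $Q\in\mathcal Q$, the increment $W_j-W_{j-1}$ is orthogonal to $QW_{j-1}$. Hence
$$u^\top Qu=\sum_{j\le N}(W_j-W_{j-1})^\top Q(W_j-W_{j-1}).$$
The conditional means of the summands add up to at most $\operatorname{tr}(QC)$. Their conditional variances add up to at most $2\|Q\|_F^2\eta t_0$. Therefore
$$u^\top Qu\le\operatorname{tr}(QC)+o_P(1)\qquad\text{as }\eta\to0. \tag{C.3}$$

*Step 2: the risk of the linear rule.* Let $\delta_0(y)=C(I+C)^{-1}y$. On the range of $E_j$ we have $(I+C)^{-2}\preceq t_{j-1}^{-2}I$. By orthogonality of martingale increments,
$$\mathrm E\|(I+C)^{-1}u\|^2\ge\operatorname{tr}C(I+C)^{-2}-d\sum_{j\le N}h_j/t_{j-1}^2\ge\operatorname{tr}C(I+C)^{-2}-d.$$
Adding the variance $\operatorname{tr}C^2(I+C)^{-2}$ gives $\mathrm E\|\delta_0-u\|^2\ge\operatorname{tr}C(I+C)^{-1}-d$. By the projection property of conditional expectation, every estimator $\delta$ satisfies
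$$\mathrm E\|\delta(y)-u\|^2\ge\operatorname{tr}C(I+C)^{-1}-d-\mathrm E\big\|\mathrm E[\delta_0-u\mid y]\big\|^2. \tag{C.4}$$

*Step 3: replacing the projections by a drift.* We use a discrete form of the coupling of Eldan et al. (2020). Let
$$\beta_j=-\sum_{l<j}\Pi_l\zeta_l/t_l,\qquad D_j=E_j\zeta_j+h_j\beta_j,\qquad j\le N+1.$$
Since $\sum_{j>l}h_j=t_l$, we have $\sum_jD_j=y$. The vector $\beta_j$ lies in the range of $E_j$ and, by recursion, is a function of $D_1,\dots,D_{j-1}$. With $d'=(1+\eta)d$,
$$\mathrm E\|\beta_j\|^2\le d\sum_{l<j}h_l/t_l^2\le d'/t_{j-1}.$$

Call *reference law* the law under which the $D_j$ are independent $\mathrm N(0,h_jE_j)$. For $i\le N$, consider the relative entropy of the law of $(D_j)_{j>i}$ given $\mathcal A_i$ with respect to the reference law. By the chain rule, its expectation is
$$\frac12\sum_{j>i}h_j\mathrm E\|\beta_j\|^2\le\frac{d'}2(1+\log t_i). \tag{C.5}$$

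*Step 4: the last term of (C.4).* Put $T_i=\Sigma_i^{-1}\sum_{j>i}D_j$. Then $T_0=(I+C)^{-1}y$ and $T_N=\zeta_{N+1}+\beta_{N+1}$, so that
$$\delta_0-u=(T_N-T_0)-\beta_{N+1}.$$
Let $i<i'\le N$. Under the reference law, $\operatorname{Cov}(T_{i'},T_i)=\Sigma_i^{-1}=\operatorname{Cov}(T_i)$. Hence $T_{i'}-T_i$ is independent of $T_i$ under that law, and it is centered Gaussian with covariance
$$\Sigma_{i'}^{-1}-\Sigma_i^{-1}\preceq(t_{i'}^{-1}-t_i^{-1})I.$$

A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/(2\lambda)$ with respect to a centered Gaussian law with covariance at most $\lambda I$. This is the variational formula for entropy applied to linear functions. We use it for the law of $T_{i'}-T_i$ given $(\mathcal A_i,T_i)$. By data processing and the chain rule, the expected relative entropy of that law is at most (C.5). As $y$ is determined by $(\mathcal A_i,T_i)$, we obtain
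$$\mathrm E\big\|\mathrm E[T_{i'}-T_i\mid y]\big\|^2\le d'(t_{i'}^{-1}-t_i^{-1})(1+\log t_i). \tag{C.6}$$

Apply (C.6) with $t_{i'}=16^l$ and $t_i=16^{l+1}$, and sum over $l$. By the inequalities of Minkowski and Jensen, the $L^2$ norm of $\mathrm E[T_N-T_0\mid y]$ is at most
$$\sqrt{\tfrac{15}{16}d'}\sum_{l\ge0}4^{-l}\sqrt{1+(l+1)\log16}\le\tfrac43\sqrt{\tfrac{15}{16}d'\big(1+\tfrac43\log16\big)}\le2.8\sqrt{d'}.$$
Since $\mathrm E\|\beta_{N+1}\|^2\le d'$, the last term of (C.4) is at most $3.8^2d'$. For small $\eta$, every estimator therefore has average risk at least $\operatorname{tr}C(I+C)^{-1}-16d$.

*Step 5: the limit.* By Burkholder's inequality, $\mathrm E\|u\|^4\le\text{const}\cdot\mathrm E(\sum_j\|\zeta_j\|^2)^2$, which is bounded as $\eta\to0$. Along a subsequence, the law of $u$ converges weakly to some $\pi$. By (C.3), $\pi$ is supported on $\mathcal K$.

The Bayes rule for $\pi$ is bounded, so its risk function is continuous and grows at most quadratically. Its average risks under the approximating laws thus converge to the Bayes risk of $\pi$. The bound of Step 4 passes to the limit. ∎

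**LEMMA C.3.** *Suppose that Assumption 3 holds, and fix $\Gamma\succ0$. Let $e(m)=\int m^\top Jm$ and $q(m)=\operatorname{tr}(\Gamma^{-1}G(m))$. Uniformly in $m\in\mathcal H^K$,*
$$\big|\|v\|^2-ne(m)\big|\le o_P(1)\{ne(m)+n^bq(m)\}. \tag{C.7}$$
*Moreover, with $M=M_{n^{-b}\Gamma}$,*
$$n^{-b}\operatorname{tr}w^2(M)\xrightarrow{P}cA(\Gamma),\qquad n^{-b}\operatorname{tr}w(M)\xrightarrow{P}(1+a)cA(\Gamma).$$

**Proof.** Let $h=n^{-1/(2s+p)}$, so that $nh^{2s}=n^b$. Give $\mathcal H^K$ the squared norm $e+h^{2s}q$. By the Sobolev embedding on cubes of side $h$, the functional $m\mapsto v_i$ has a representer $\phi_i$ with $\|\phi_i\|^2\le\text{const}\cdot h^{-p}$. Hence
$$\mathrm E\Big\|\frac1n\sum_i\phi_i\otimes\phi_i-\mathrm E(\phi_1\otimes\phi_1)\Big\|_{HS}^2=O(h^{-2p}/n)=o(1),$$
because $p<2s$. This proves (C.7).

The *index* of a quadratic form is the largest dimension of a subspace on which it is positive definite. We use the following form of Weyl's law (Birman and Solomyak, 1980). On a cube $\mathcal C$, the index of $\lambda\int g^2-\langle g,g\rangle$ is asymptotic to $c_0|\mathcal C|\lambda^a$ as $\lambda\to\infty$, both on $W^{s,2}(\mathcal C)$ and on $W_0^{s,2}(\mathcal C)$.

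Partition $[0,1]^p$ into small cubes. The index of $\lambda e-q$ lies between the sums of the indices over the cubes for these two choices of space. On each cube, bound $J$ above and below by constant matrices. For constant $J$, a linear change of the components reduces the form to $K$ scalar forms, with $\lambda$ multiplied by the eigenvalues of $J^{1/2}\Gamma J^{1/2}$. Refining the partition shows that the index of $\lambda e-q$ is asymptotic to $c_0A(\Gamma)\lambda^a$.

Let $N_n(t)$ count the eigenvalues of $M$ above $t>0$. Since $\|v\|^2=\|Pv\|^2+\|X\theta\|^2$ and $Pv$ is free, the index of $\|v\|^2-tn^bq(m)$ is $\operatorname{rank}P+N_n(t)$. By (C.7) and $(1-b)a=b$,
$$n^{-b}N_n(t)\xrightarrow{P}c_0A(\Gamma)t^{-a}.$$
For $F\in\{w,w^2\}$ we have $\operatorname{tr}F(M)=\int_1^\infty F'(t)N_n(t)\,dt$. We may pass to the limit because $N_n$ is decreasing and $\int F'=1$. Finally, $\int_1^\infty F'(t)t^{-a}dt$ equals $1/(1+2a)$ for $F=w$, and $1/\{(1+a)(1+2a)\}$ for $F=w^2$. ∎

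The next bound is of the kind used by Bellec (2018).

**LEMMA C.4.** *If $\|D\|\le3$, then $\mathrm E\exp\{\Delta(D)/64\}\le1$.*

**Proof.** Let $t=1/64$ and $\Xi=4t\xi^\top Dy-8t^2\|Dy\|^2-4t\operatorname{tr}D$. Then $2t\Delta(D)\le\Xi-\frac t2\|Dy\|^2$. The change of variables $\xi\mapsto\xi-4tD(v+\xi)$ gives
$$\mathrm Ee^{\Xi}=\frac{e^{-4t\operatorname{tr}D}}{\det(I-4tD)}\le e^{16t^2\|D\|_F^2}.$$
Here we expanded $\log\det$ as a power series, using $\|4tD\|\le1/2$. In addition,
$$\mathrm Ee^{-t\|Dy\|^2/2}\le\det(I+tD^\top D)^{-1/2}\le e^{-t\|D\|_F^2/4}.$$
Since $16t^2=t/4$, the Cauchy–Schwarz inequality completes the proof. ∎

**LEMMA C.5.** *If $\operatorname{tr}G\le\tau$ and $\max(1,\operatorname{rank}G)\le r\le K$, then there is $U\in\mathcal T^{K\times r}$ such that $\Gamma_1=UU^\top+\tau^{-1}I$ satisfies*
$$\operatorname{tr}(\Gamma_1^{-1}G)+V(\Gamma_1)\le\Phi_n(G)+4.$$

**Proof.** Since $0\le(w^2)'\le1$, the function $V$ is monotone, and $V(\Gamma+\delta I)\le V(\Gamma)+\delta\operatorname{tr}M_I\le V(\Gamma)+\delta\tau$. For $G=0$, take $U=0$.

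Otherwise write $G=BB^\top$ as in Lemma C.1, and choose $\Gamma$ with $\operatorname{tr}\Gamma^{-1}+V_B(\Gamma)\le\Phi_n(G)+1$. Replace $\Gamma$ by $(\Gamma^{-1}+B^\top B/\tau)^{-1}$. This raises the objective by at most one and ensures that $U_0=B\Gamma^{1/2}$ has norm at most $\sqrt\tau$.

Pad $U_0$ with zero columns if necessary, and round its entries to $\mathcal T$ to obtain $U$. Then $\|U-U_0\|\le\tau^{-2}/2$, and so $\|UU^\top-U_0U_0^\top\|\le\tau^{-1}$. Thus
$$B\Gamma B^\top\preceq\Gamma_1\preceq B\Gamma B^\top+2\tau^{-1}I.$$
The claim follows from (C.2) and the bound on $V$. ∎
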